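# Dynamic Pricing for Age of Information without Linearization: Sharp Mean Field Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider can keep its information fresh by paying passing users to sample it. Wang and Duan modelled this as a nonlinear dynamic program for the expected age of information (AoI), with uniformly distributed private sampling costs. They solved a linearized version and proved, without a rate, that mean field pricing is an asymptotic Nash equilibrium of the linearized game among $N$ zones. We work with the nonlinear model itself. For one zone, we reduce it exactly to a convex program if the arrival rates are at most $1/2$, or if the rate is constant and the mean transmission delay is at most one third of a slot. For $N$ zones with i.i.d. types from a compact set, we give a pricing that needs no communication. Its expected Nash gap is $O(1/N)$ when all arrival rates are at most $1/2$, and $O(1/\sqrt N)$ in general, with constants independent of the horizon. No communication-free scheme improves these orders. The first is necessary in every nondegenerate population, and the second is necessary in some population as soon as time-varying rates may exceed $1/2$. For rates that are constant in time, we prove the second lower bound above $3/4$.

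## 1 Introduction

Navigation and monitoring services depend on measurements that lose their value quickly. The age of information [1] records how old the latest measurement is. A provider that relies on mobile users can lower this age by offering a reward, but it must set the reward without knowing whether a user will arrive or what sampling will cost that user.

Wang and Duan [2], [3] formulated this tradeoff as a dynamic pricing problem. In [2] they extended it to many self-operated zones, each of which also cares about the average age. The expected age evolves through a product of age and price, so the problem is not convex in general. They replace the age in this product by a time average $\delta$ and solve the resulting linear-quadratic problem [2, Proposition 3.1]. They then show that the corresponding mean field prices form an asymptotic Nash equilibrium [2, Proposition 5.4].

Two questions remain. First, both proofs use optimality under the linearized dynamics, and we show that the conclusions can fail under the true dynamics (Proposition 4.1 and Remark 5.1). What should the zones do in the original system? Second, how close to equilibrium can $N$ zones come, by any scheme, if they do not exchange their data?

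We keep the modelling choices of [2]: costs are uniform, prices are planned in advance, and the loss is the squared expected age. We also allow arrival rates to vary over time. Our contributions are as follows.

- *Exact pricing for a single zone:* Suppose that all arrival rates are at most $1/2$, or that the rate is constant and the mean delay is at most $1/3$. Then the optimal prices are the unique solution of a forward-backward recursion, and a convex program with $O(T)$ variables returns them for horizon $T$ (Proposition 3.1).
- *Mean field pricing for the nonlinear game:* Let the zone types be i.i.d. on a compact set. The largest gain that any zone can obtain by deviating has expectation $O(1/\sqrt N)$, and $O(1/N)$ if all rates are at most $1/2$. The constants depend only on the discount factor and the largest initial age (Theorem 5.1(i), (ii)).
- *Matching lower bounds for all communication-free schemes:* For rates at most $1/2$, order $1/N$ is unavoidable under a nondegeneracy condition. For every bound $\bar\alpha>1/2$ on time-varying rates, there is an instance in which order $1/\sqrt N$ is unavoidable. Thus $1/2$ is the exact threshold between the two orders. If $\bar\alpha>3/4$, the instance has constant rates, as in [2] (Theorem 5.1(iii), (iv)).

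Section 2 sets up the model. Section 3 treats a single zone, and Section 4 measures the steady-state loss from linearization. Section 5 treats many zones, and Section 6 lists what remains open.

### 1.1 Related Work

The closest work is [2]. Li and Duan [4] later let one provider adapt its prices to the realized age, using a Markov decision process with a linear age loss. Zhang et al. [5] price updates sold by a source to a destination. Neither paper treats the game among zones.

Mean field games go back to [6], [7], where [7] is the source of the monotonicity argument that we use for uniqueness. The usual equilibrium error is $O(1/\sqrt N)$; Djete and Touzi [8] review these results and give uniform versions. Errors of order $1/N$ are known for smooth Markov models [9], linear-quadratic games [10], convex deterministic games [11] and, in probability, a trading game [12]. Averaged best-response iterations like our Algorithm 1 appear in [11]. For nonconvex aggregative games, Liu, Oudjane and Wan [13] obtain $O(1/N)$-equilibria by coordinated rounding and $O(1/\sqrt N)$-equilibria by independent randomization. Both start from a solution of the convexified game among the actual players.

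Our gap is measured after all types are realized, which is the ex post stability studied by Kalai [14]. The general $O(1/\sqrt N)$ bound follows the standard argument, with equilibria formulated as distributions following Mas-Colell [15]. Logarithmic changes of variables are a standard tool for positive systems [16], [17], and exact cost-increment formulas are classical in optimal control [18]. To our knowledge, the new results are the exact solution of the AoI problem, the location of the threshold, and the lower bounds against every communication-free scheme.

## 2 System Model and Problem Formulation

Consider one zone over slots $t=0,\dots,T$, where $T\ge1$. In slot $t<T$ the provider posts a price $p(t)\in[0,b]$. A user arrives with probability $\alpha(t)\in(0,1]$ and has a private cost uniform on $[0,b]$. Put
$$c(t)=\frac b{\alpha(t)},\qquad q(t)=\frac{p(t)}{c(t)}.$$
An update then occurs with probability $q(t)$, and the expected payment is $c(t)q(t)^2$.

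An update resets the expected age to the mean transmission delay $A_0\in[0,1)$. Otherwise the age grows by one. Write $x(t)=E[A(t)]$ for the expected age and $s(t)=x(t)+1-A_0>0$. The nonlinear dynamics [2, (3)] are
$$x(t+1)=A_0+(1-q(t))s(t),\qquad x(0)=A(0)\in[0,\bar A].\tag{1}$$
Equivalently, $s(t+1)=1+(1-q(t))s(t)$.

For a discount factor $\rho\in(0,1)$, let $\langle f,g\rangle=\sum_{t=0}^T\rho^tf(t)g(t)$, with norm $\|\cdot\|$. The single-zone problem [2, (4)] is to minimize
$$U(p)=P(p)+\|x\|^2,\qquad P(p)=\sum_{t<T}\rho^tc(t)q(t)^2,\tag{2}$$
over $p\in[0,b]^T$, subject to (1).

Every age path lies in the box $K=\prod_{t=0}^T[0,\bar A+t]$. Points of $K$, and differences of two such points, have norm at most $R$, where
$$R^2=\sum_{t=0}^T\rho^t(\bar A+t)^2\le\frac{2\bar A^2}{1-\rho}+\frac4{(1-\rho)^3}.$$

## 3 Exact Dynamic Pricing for a Single Zone

### 3.1 Convexity for Arrival Rates up to 1/2

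With Section 5 in mind, we treat a more general objective. For a weight $w\in[0,1]$ and a reference path $\psi\in K$, let
$$J(p;\psi)=P(p)+\|wx+(1-w)\psi\|^2.\tag{3}$$
Problem (2) is the case $w=1$.

**Lemma 3.1.** *Suppose that $\alpha(t)\le1/2$ for all $t$. Then $J(\cdot;\psi)$ is convex in the variables $u(t)=-\log(1-q(t))$ and has a unique minimizer $p$. Let $x$ be its age path and $z=wx+(1-w)\psi$. Every $p'$, with age path $x'=x+\Delta$, satisfies*
$$P(p')-P(p)+2w\langle z,\Delta\rangle\ge0.\tag{4}$$
*Equivalently, $J(p';\psi)-J(p;\psi)\ge w^2\|\Delta\|^2$.*

**Proof:** The variables $u$ range over a box contained in $[0,\log2]^T$. For $t\ge1$, (1) gives
$$x(t)=A_0+s(0)e^{-u(0)-\dots-u(t-1)}+\sum_{j=1}^{t-1}e^{-u(j)-\dots-u(t-1)},$$
which is nonnegative and convex in $u$. The function $(1-e^{-u})^2$ has second derivative $2e^{-u}(2e^{-u}-1)\ge0$ on $[0,\log2]$. Hence $P$ and $J$ are convex in $u$.

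Let $p$ be a minimizer, and move a fraction $\epsilon$ of the way to $p'$ in the variables $u$. The new payment is at most $P(p)+\epsilon(P(p')-P(p))$. The new age path lies between $0$ and $x+\epsilon\Delta$ in each coordinate. By minimality,
$$0\le\epsilon(P(p')-P(p))+\|z+\epsilon w\Delta\|^2-\|z\|^2.$$
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives (4). If $w>0$, the optimal age path is therefore unique, and it determines $p$ through (1). If $w=0$, the only minimizer is $p=0$. ∎

### 3.2 Analysis of Optimal Dynamic Pricing

We show that the optimal prices are determined by (1) and
$$p(t)=\min\{b,\ \rho s(t)\lambda(t+1)\},\qquad\lambda(t)=x(t)+\rho(1-q(t))\lambda(t+1),\tag{5}$$
for $0\le t\le T$, with $\lambda(T+1)=0$ and $p(T)=q(T)=0$.

Above rate $1/2$, the payment is no longer convex in $u$. We instead show that solutions of (5) stay in a region where the curvature of the age loss compensates.

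**Lemma 3.2.** *Let the rate be a constant $\alpha\in(1/2,1]$, let $A_0\le1/3$, and put $\gamma=\sqrt{b/\alpha}$. Every solution of (1) and (5) satisfies*
$$k(t):=\frac{\gamma q(t)}{s(t)}<1\qquad(1\le t\le T).$$

**Proof:** Put $d=1-A_0\ge2/3$. Note that $p(t)/s(t)=\gamma k(t)$ and $k(T)=0$. Suppose that the claim fails, and let $t\ge1$ be the last slot with $k(t)\ge1$. By (5), $\rho\lambda(t+1)\ge\gamma$, so
$$\lambda(t+1)>\gamma.\tag{6}$$
Since $s(t-1)\ge d$, we also have
$$\alpha\gamma\ge\gamma q(t)\ge s(t)\ge1+(1-\alpha)d.\tag{7}$$
Thus $s(t+1)\le1+\gamma q(t)(1-q(t))\le1+\gamma/4$.

Let $n\le T$ be the first slot after $t$ with $q(n)<\alpha$. For $t<j<n$ we have $s(j+1)=1+(1-\alpha)s(j)$. Hence $s(j)\le\max\{1+\gamma/4,\,1/\alpha\}$ for $t<j\le n$. We claim that each of these values $\sigma=s(j)$ satisfies
$$\sigma\le\alpha\gamma+d,\qquad(\sigma-\gamma/2)_+^2\le d\sigma.\tag{8}$$
Both inequalities persist when $\sigma>0$ decreases, so two checks suffice.

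- Let $\sigma=1+\gamma/4$. The first inequality follows from $\gamma/4\le\alpha\gamma/2$ and $1\le\alpha\gamma/2+d$. The second follows from $\gamma\ge1$, since $(1-\gamma/4)_+^2\le9/16<d$.
- Let $\sigma=1/\alpha$. By (7), $\alpha\gamma+d\ge1+\frac23(2-\alpha)\ge1/\alpha$. The last inequality holds at $\alpha=1/2$ and $\alpha=1$, and in between by convexity of $1/\alpha$. Also $\sigma\le\gamma$ and $\sigma\le2$, so $(\sigma-\gamma/2)_+^2\le\sigma^2/4\le d\sigma$.

In slot $n$ the price is below the cap. With $\sigma=s(n)$ and $k=k(n)\in[0,1)$, we have $\rho\lambda(n+1)=\gamma k$ and $q(n)=k\sigma/\gamma$. Therefore
$$\lambda(n)=\sigma(1-k^2)+\gamma k-d\le\gamma+\frac{(\sigma-\gamma/2)_+^2}{\sigma}-d\le\gamma,$$
where we maximized over $k\in[0,1]$ and used (8).

For $t<j<n$, (8) gives $x(j)\le\alpha\gamma$. Backward induction now yields $\lambda(j)\le\alpha\gamma+(1-\alpha)\gamma=\gamma$. So $\lambda(t+1)\le\gamma$, contradicting (6). ∎

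**Proposition 3.1.** *Suppose that either (a) $\alpha(t)\le1/2$ for all $t$, or (b) the rate is a constant $\alpha>1/2$ and $A_0\le1/3$. Then (1) and (5) have exactly one solution, and it is the unique minimizer of (2).*

*In case (a), it solves the convex program of Lemma 3.1. In case (b), put $c=b/\alpha$ and $d=1-A_0$. Then $p(t)=cv(t)/s(t)$, where $(s,v)$ is the unique solution of the convex program*
$$\begin{aligned}\min\quad&\sum_{t=0}^T\rho^t\big[\ell_t(s(t),v(t))-2ds(t)+d^2\big]\\ \text{s.t.}\quad&s(t+1)=s(t)+1-v(t),\quad0\le v(t)\le\alpha s(t)\quad(t<T),\qquad v(T)=0.\end{aligned}\tag{9}$$
*Here $s(0)$ is fixed, $\ell_0=s(0)^2+cv(0)^2/s(0)^2$, and $\ell_t(s,v)=\min_{S\ge s^2}(S+cv^2/S)$ for $t\ge1$.*

**Proof:** Take any $p$ and $p'$, and define $\lambda$ from $p$ by the second equation of (5). Put $h=q'-q$ and $\Delta=x'-x$. Then $\Delta(0)=0$ and
$$\Delta(t+1)=(1-q(t))\Delta(t)-s'(t)h(t).$$
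Summation by parts gives $\langle x,\Delta\rangle=-\sum_{t<T}\rho^{t+1}\lambda(t+1)s'(t)h(t)$. Using $s'=s+\Delta$, we obtain the exact identity
$$\begin{aligned}U(p')-U(p)={}&2\sum_{t<T}\rho^t\big(p(t)-\rho s(t)\lambda(t+1)\big)h(t)\frac{s'(t)}{s(t)}\\&+\sum_{t<T}\rho^t\Big(c(t)h(t)^2-2\frac{p(t)}{s(t)}h(t)\Delta(t)\Big)+\|\Delta\|^2.\end{aligned}\tag{10}$$
In particular, $\partial U/\partial q(t)=2\rho^t(p(t)-\rho s(t)\lambda(t+1))$. Since $\lambda\ge0$, (5) is exactly the first-order condition on the box of prices. A minimizer exists by compactness, and it satisfies (5).

In case (a), the first-order condition is sufficient and the minimizer is unique, by Lemma 3.1.

In case (b), let $p$ satisfy (5). The first sum in (10) is nonnegative. For $1\le t<T$, the remaining terms of slot $t$ are $\rho^t$ times
$$ch(t)^2-2\gamma k(t)h(t)\Delta(t)+\Delta(t)^2\ge(1-k(t)^2)\,ch(t)^2.$$
Slot $0$ contributes $ch(0)^2$. By Lemma 3.2, $U(p')>U(p)$ for every $p'\ne p$.

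Finally, $v(t)=s(t)q(t)$ maps the feasible prices homeomorphically onto the feasible set of (9). For $t\ge1$, $\ell_t$ is a partial minimum of a convex function over a convex set, so it is convex. It equals $s^2+cv^2/s^2$ whenever $\gamma v\le s^2$. By Lemma 3.2, this inequality is strict at the optimum of (2), so the objectives of (9) and (2) agree near that point. The point is thus a strict local minimizer of a convex program, and hence its unique solution. ∎

## 4 Steady-state Loss of Linearized Pricing

We next identify what the linearization omits. Let $\alpha$ be constant and $T=\infty$. In [2, Section 4], the constants $Q$, $\delta$ and $B=\rho Q\alpha(\delta+1)^2/b$ satisfy
$$Q=1+\frac{\rho Q}{1+B},\qquad B(\delta+A_0)(1-\rho+B)=(1-\rho)(1+B).$$
The first equation gives $Q=(1+B)/(1-\rho+B)$, and the second then becomes
$$(\delta+A_0)(\delta+1)^2=\frac b\alpha\cdot\frac{1-\rho}\rho.\tag{11}$$
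A stationary solution of (1) and (5), with $x=\delta+A_0$ and $p<b$, satisfies instead
$$(\delta+A_0)(\delta+1)^2=\frac b\alpha\Big(\frac{1-\rho}\rho+\frac1{\delta+1}\Big).$$
The missing term dominates when the provider is patient.

**Proposition 4.1.** *Let $T=\infty$, $\alpha=1$, $A(0)=A_0=0$ and $b\ge1$. Apply the pricing of [2, Proposition 4.1], capped at $b$, to the dynamics (1). As $\rho\uparrow1$, the ratio of its cost to the optimal cost has lower limit at least $\sqrt b/2$.*

**Proof:** At age $y$, the price [2, (25)] can be written as
$$\frac b{\delta+1}\Big(1+\frac B{1+B}(y-\delta)\Big).$$
Both the true and the linearized age are nonnegative. Whichever is used for $y$, the capped price is at least $b(1-\delta)/(1+\delta)$. By (11), $\delta\to0$ as $\rho\uparrow1$, so the payment in each slot tends to $b$ uniformly.

The constant choice $q=b^{-1/4}$ keeps $s(t)\le1/q$. It therefore costs at most $2\sqrt b$ per slot. ∎

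## 5 Decentralized Pricing and Mean Field Rates for Many Zones

### 5.1 Modelling of the Multi-zone Game

There are $N\ge2$ zones with common $b$, $\rho$, $A_0$ and $T$. Zone $i$ has type $\theta_i=(\alpha_i(\cdot),A_i(0),w_i)$ in a compact set
$$\Theta\subset(0,\bar\alpha]^T\times[0,\bar A]\times[0,1],\qquad\bar\alpha\le1.$$
We write $\underline w$ for the smallest weight in $\Theta$. Each age path $x_i$ follows (1). With $\bar x=\frac1N\sum_jx_j$, the cost of zone $i$ is, as in [2],
$$U_i(p_i,p_{-i})=P_i(p_i)+\|w_ix_i+(1-w_i)\bar x\|^2.$$
We write $J_\theta$, or $J_i$, for the objective (3) of type $\theta$, or $\theta_i$.

**Definition 5.1.** The *gain* of zone $i$ is $\Gamma_i=U_i(p_i,p_{-i})-\min_{p_i'}U_i(p_i',p_{-i})$. The *Nash gap* of the profile is $\varepsilon_N=\max_i\Gamma_i$.

Except in Section 5.5, the types are i.i.d. with a known law $F$ on $\Theta$.

**Definition 5.2.** A scheme is *communication-free* if $p_i=\pi_i(\theta_i,\omega)$, where $\omega$ is a shared random seed independent of the types. The Borel maps $\pi_i$ may depend on $i$, $N$, $F$ and the common parameters. We write $\varepsilon_N^*$ for the infimum of $E[\varepsilon_N]$ over all such schemes.

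### 5.2 Analysis of Unilateral Deviations

The next lemma compares a zone's gain with its suboptimality in (3).

**Lemma 5.1.** *Fix a profile, a zone $i$ and $\psi\in K$. Put $w=w_i$, $a=w+(1-w)/N$, $e=\bar x-\psi$ and $\xi_i(\psi)=J_i(p_i;\psi)-\min J_i(\cdot;\psi)$.*

*(a) $\Gamma_i\le\xi_i(\psi)+R\|e\|+2R^2/N$.*

*(b) If $\bar\alpha\le1/2$ and $\xi_i(\psi)=0$, then $\Gamma_i\le\|e\|^2+2R^2/N$. If also $w>0$, then $\Gamma_i\le(\|e\|+R/(Nw))^2$.*

*(c) $\Gamma_i\ge\xi_i(\bar x)-4R^2/N$.*

*(d) Put $Y=\frac1N\sum_{j\ne i}x_j(T)$, $s=s_i(T-1)$, $c=c_i(T-1)$ and*
$$\hat q(Y)=\frac{\rho as\,\big(a(A_0+s)+(1-w)Y\big)}{c+\rho a^2s^2}.\tag{12}$$
*Then $\Gamma_i\ge\rho^{T-1}b\,\big(q_i(T-1)-\min\{\alpha_i(T-1),\hat q(Y)\}\big)^2$.*

**Proof:** Let a deviation $p_i'$ change $x_i$ by $\Delta$. Put $z=wx_i+(1-w)\psi$, and let $W=P_i(p_i')-P_i(p_i)+2w\langle z,\Delta\rangle$. The change in $J_i(\cdot;\psi)$ is $W+w^2\|\Delta\|^2$, and the change in $U_i$ is
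$$W+2(1-w)\langle z/N+ae,\Delta\rangle+a^2\|\Delta\|^2.\tag{13}$$
We have $\|z\|,\|\Delta\|\le R$, as well as $w\le a\le1$ and $a(1-w)\le1/2$.

For (a), insert $W\ge-\xi_i(\psi)-w^2\|\Delta\|^2$ into (13).

For (b), Lemma 3.1 gives $W\ge0$. So (13) is at least
$$-2R^2/N-2a\|e\|\|\Delta\|+a^2\|\Delta\|^2\ge-2R^2/N-\|e\|^2.$$
Completing the square with both linear terms gives instead the lower bound $-\|e+z/(Na)\|^2$.

For (c), take $\psi=\bar x$, so that $e=0$. The two changes differ by at most $2R^2/N+(a^2-w^2)R^2\le4R^2/N$. Now let $p_i'$ minimize $J_i(\cdot;\bar x)$.

For (d), vary only $q=q_i(T-1)$. Up to a constant, $U_i$ equals
$$\rho^{T-1}\big[cq^2+\rho\big(a(A_0+(1-q)s)+(1-w)Y\big)^2\big].$$
This quadratic has vertex $\hat q(Y)\ge0$ and leading coefficient at least $\rho^{T-1}b$. ∎

**Remark 5.1.** Part (d) shows that the linearized prices need not be an asymptotic equilibrium of the nonlinear game. Take $T=2$, constant rates and a common weight $w>0$. With $y$ the age in slot $1$, and $\delta,\phi$ the estimators of [2], the price $p(1)$ in [2, Proposition 5.1] is
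$$\frac{\rho w(\delta+1)\big(w(y+1)+(1-w)\phi(2)\big)}{1+\rho w^2\alpha(\delta+1)^2/b}.$$
The estimators lie in a bounded set, so all prices stay bounded as $b\to\infty$. All ages, true or linearized, then tend to $A(0)+t$. Hence $\delta+1\to s(0)+\rho/(1+\rho)$, whereas $s(1)\to s(0)+1$. As $N\to\infty$ and then $b\to\infty$, the best last price $c\hat q(Y)$ exceeds the displayed price by at least $2\rho w/(1+\rho)$. So for every sufficiently large fixed $b$, the Nash gap stays bounded away from zero as $N\to\infty$.

### 5.3 Update of the Mean Field Term

Above rate $1/2$ a zone may have several best responses, so we allow it to randomize among them.

**Definition 5.3.** A *mean field pricing* is a law $\tau$ of pairs $(\theta,p)$, with type marginal $F$, such that $p$ almost surely minimizes $J_\theta(\cdot;\phi)$, where $\phi=E_\tau[x]$ is the *mean field term*. Each zone draws $p_i$ independently from $\tau(\cdot\mid\theta_i)$.

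This scheme is communication-free. When $\bar\alpha\le1/2$, let $x_\theta[\psi]$ be the age path of the unique minimizer of $J_\theta(\cdot;\psi)$. It is continuous in $(\theta,\psi)$ by Berge's maximum theorem. Put $X(\psi)=\int x_\theta[\psi]\,dF(\theta)$.

> **Algorithm 1** (mean field term, for $\bar\alpha\le1/2$ and $\underline w>0$).
> Choose any $\phi_0\in K$. For $j=0,1,\dots$, evaluate $X(\phi_j)$ using the convex program of Lemma 3.1, and set
> $$\phi_{j+1}=\frac{(1-\underline w)\phi_j+2\underline wX(\phi_j)}{1+\underline w}.$$

**Proposition 5.1.** *A mean field pricing exists for every $F$. If $\bar\alpha\le1/2$, it is unique and uses no randomization. If moreover $\underline w>0$, Algorithm 1 satisfies $\|\phi_j-\phi\|\le R\big(\frac{1-\underline w}{1+\underline w}\big)^j$.*

**Proof:** The laws on $\Theta\times[0,b]^T$ with marginal $F$ form a convex, weakly compact set. Let $\mathcal M(\psi)$ consist of those that minimize $E_\tau[J_\theta(p;\psi)]$. The minimizers of $J_\theta(\cdot;\psi)$ admit a Borel selection in $\theta$, so these are exactly the laws carried by minimizers. By Berge's theorem, the correspondence $\psi\mapsto\{E_\tau[x]:\tau\in\mathcal M(\psi)\}$ has a closed graph. Its values are nonempty convex subsets of $K$, so Kakutani's theorem gives a fixed point.

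Now let $\bar\alpha\le1/2$. Put $\chi=\psi-\psi'$ and $\Delta=x_\theta[\psi]-x_\theta[\psi']$. Adding the growth inequalities of Lemma 3.1 at $\psi$ and $\psi'$ gives $-2w(1-w)\langle\Delta,\chi\rangle\ge2w^2\|\Delta\|^2$. Since $\Delta=0$ for $w\in\{0,1\}$, every type satisfies
$$\langle\Delta,\chi\rangle\le0,\qquad(1-\underline w)\langle\Delta,\chi\rangle+\underline w\|\Delta\|^2\le0.\tag{14}$$
By Jensen's inequality, (14) also holds for $\Delta=X(\psi)-X(\psi')$. For two fixed points of $X$, the first inequality gives $\|\chi\|^2\le0$, which proves uniqueness. The second gives
$$\|(1-\underline w)\chi+2\underline w\Delta\|^2\le(1-\underline w)^2\|\chi\|^2,$$
which is the claimed contraction. ∎

### 5.4 Optimal Nash Gap in a Large Population

For $\bar\alpha\le1/2$, call the population *nondegenerate* if $\underline w>0$ and the mean field pricing has two properties:

- the terminal age $x_\theta[\phi](T)$ is not $F$-almost surely constant;
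- with positive probability, $w<1$ and $p(T-1)<b$.

For example, take a common weight in $(0,1)$, let the initial ages $0$ and $2^T(T+1)$ each have positive probability, and let $b>(\bar A+T)^2$. The first property holds because $2^{-T}A(0)\le x(T)\le A(0)+T$. The second holds because the first-order condition gives $p(T-1)\le\rho ws(T-1)z(T)\le(\bar A+T)^2$.

We can now state the main result.

**Theorem 5.1.** *Let the types be i.i.d. with law $F$ on $\Theta$, and let the ages follow the nonlinear dynamics (1).*

*(i) Every mean field pricing satisfies*
$$E[\varepsilon_N]\le\frac{R^2}{2\sqrt N}+\frac{2R^2}N,$$
*and $\varepsilon_N=O\big(\sqrt{(\log\log N)/N}\big)$ almost surely.*

*(ii) If $\bar\alpha\le1/2$, the mean field pricing satisfies*
$$E[\varepsilon_N]\le\frac{9R^2}{4N},$$
*and $\varepsilon_N=O((\log\log N)/N)$ almost surely.*

*(iii) If $\bar\alpha\le1/2$ and the population is nondegenerate, then $\liminf_NN\varepsilon_N^*>0$.*

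*(iv) Let $T\ge2$, $A_0\in[0,1)$ and*
$$\frac12+\frac1{(T-1)(T+2)}<\bar\alpha\le1.\tag{15}$$
*There exist $\rho$, $b$, $\bar A$, $\Theta$ and $F$ such that $\liminf_N\sqrt N\,\varepsilon_N^*>0$. For $T=2$, where (15) reads $\bar\alpha>3/4$, each zone in this instance has a constant arrival rate.*

Every $\bar\alpha\in(1/2,1]$ satisfies (15) for large $T$. So the bound $1/2$ in (ii) cannot be raised for time-varying rates, whatever scheme is used.

**Proof of (i) and (ii):** The paths $x_i$ are i.i.d. with mean $\phi$, and $\xi_i(\phi)=0$. Since $x_i(t)\in[0,\bar A+t]$, the error $e=\bar x-\phi$ satisfies $E\|e\|^2\le R^2/(4N)$. The law of the iterated logarithm, applied to each coordinate, gives $\|e\|^2=O((\log\log N)/N)$ almost surely. Now apply Lemma 5.1(a) and the first bound of (b), whose right sides are the same for all zones. ∎

For the lower bounds it suffices to consider deterministic schemes, because some value of the seed does at least as well as the average. The paths $x_i$ are then independent.

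#### 5.4.1 Lower Bound for Rates up to 1/2

The idea is that a good scheme must be close to mean field pricing. The average age then fluctuates by order $1/\sqrt N$, and no zone can adapt its last price to this fluctuation.

**Proof of (iii):** For each $N$, take a deterministic scheme with $E[\varepsilon_N]\le\varepsilon_N^*+N^{-2}$. By (ii), $E[\varepsilon_N]\to0$. Lemmas 5.1(c) and 3.1 give, for every $i$,
$$\|x_i-x_{\theta_i}[\bar x]\|\le d_N:=\frac{(\varepsilon_N+4R^2/N)^{1/2}}{\underline w}.$$
Let $X_N(\psi)=\frac1N\sum_ix_{\theta_i}[\psi]$, and write
$$\bar x-\phi=(\bar x-X_N(\bar x))+(X_N(\bar x)-X_N(\phi))+(X_N(\phi)-\phi).$$
By (14), the middle term has nonpositive inner product with $\bar x-\phi$. Hence $\|\bar x-\phi\|\le d_N+\|X_N(\phi)-\phi\|$, which tends to $0$ in $L^2$. Also by (14), $x_\theta[\cdot]$ is $(1/\underline w)$-Lipschitz. Therefore
$$\max_i\|x_i-x_{\theta_i}[\phi]\|\to0\quad\text{in }L^2.\tag{16}$$

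Let $\sigma^2>0$ be the variance of $x_\theta[\phi](T)$, and put $Y=\frac1N\sum_{j\ge2}x_j(T)$. Then $Y$ is independent of $\theta_1$. By (16), $E[Y]\to\phi(T)$, and $\operatorname{Var}Y\ge\sigma^2/(4N)$ for large $N$.

Consider the affine function $\hat q$ of (12) for zone $1$. Its coefficients depend only on $\theta_1$. Let $q^\circ$ be the same expression with $a=w$, $Y=\phi(T)$, and $s$ taken from $x_{\theta_1}[\phi]$. By (16), $\hat q(E[Y])-q^\circ\to0$ in probability. Minimizing (3) over the last slot shows that the mean field pricing has $q(T-1)=\min\{\alpha_1(T-1),q^\circ\}$. By nondegeneracy, with positive probability we have $w_1<1$ and $q^\circ<\alpha_1(T-1)$.

So there is $\kappa>0$ such that, for all large $N$, some event determined by $\theta_1$ has probability at least $\kappa$, and on it
$$\hat q(E[Y])\le\alpha_1(T-1)-\kappa,\qquad\kappa\le\frac{d\hat q}{dY}\le\frac1\kappa.$$
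On this event, the cap in Lemma 5.1(d) is active only if $Y-E[Y]>\kappa^2$. By Hoeffding's inequality this has exponentially small probability. All quantities are bounded, and $q_1(T-1)$ depends only on $\theta_1$. Thus, on the same event,
$$E[\Gamma_1\mid\theta_1]\ge\rho^{T-1}b\kappa^2\operatorname{Var}Y-o(1/N),$$
uniformly in $\theta_1$. It follows that $\liminf_NN\varepsilon_N^*\ge\rho^{T-1}b\kappa^3\sigma^2/4$. ∎

#### 5.4.2 Lower Bound for Rates above 1/2

Here a zone can be indifferent between posting the maximal price in slot $0$ and posting it in slot $1$. A fluctuation of the average age breaks this tie at first order. The main point is that no scheme can avoid such a tie.

**Proof of (iv):** *Step 1: A two-slot problem with two minimizers.* Write $\alpha=\bar\alpha$ and $\beta=1-\alpha$. Since $\sum_{t=2}^Tt=(T-1)(T+2)/2$, (15) allows us to choose $\zeta>0$ such that $g(t)=\zeta+t$ satisfies
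$$H_1:=\frac{g(1)}{\sum_{t=2}^Tg(t)}<2\alpha-1.$$
Also $H_1<1/(T-1)$, because $g$ is strictly increasing. Fix $\kappa>1$ with $\kappa(H_1+\beta)<\alpha$. For $\rho$ near $1$, define
$$G=\sum_{t=2}^T\rho^tg(t),\qquad H=\frac{\rho g(1)}G,\qquad\nu=\alpha-\kappa\sqrt\rho\,(H+\beta),$$
$$\frac1{s_*}=\sqrt\rho\,(H+\beta)-\beta-\frac{\alpha(1-\sqrt\rho)}\kappa,\qquad c_*=\frac{Gs_*}{\kappa\sqrt\rho}.$$
Then also $\nu=\alpha\sqrt\rho-\kappa(\beta+1/s_*)$.

For $r=(r_0,r_1)\in[\beta,1]^2$ and a number $s$, put $M(r)=r_0(H+r_1)$ and
$$L_s(r)=c_*(1-r_0)^2+\rho c_*(1-r_1)^2+2Gr_1+2GsM(r),$$
$$D_s(r)=\rho sr_0+(sr_0+1)r_1\sum_{t=2}^T\rho^t.$$
Let $r^+=(\beta+\nu,\beta)$ and $r^-=(\beta,\beta+\nu/\sqrt\rho)$. As $\rho\uparrow1$, we have $s_*\to1/H_1>1$, and $\nu$ tends to some $\nu_1\in(0,\alpha)$. Moreover,
$$M(r^+)-M(r^-)\to\nu_1H_1>0,\qquad D_{s_*}(r^+)-D_{s_*}(r^-)\to\nu_1\Big(\frac1{H_1}-(T-1)\Big)>0.$$
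Fix $\rho<1$ such that $s_*>1$, $0<\nu<\alpha\sqrt\rho$, and both differences are positive.

Substituting $r_0=\beta+f_0$ and $r_1=\beta+f_1/\sqrt\rho$, with $f_0,f_1\ge0$, gives
$$L_{s_*}(r)=c_*\big[(f_0+f_1-\nu)^2+2(\kappa-1)f_0f_1\big]+\text{const}.$$
So the minimizers of $L_{s_*}$ on $[\beta,1]^2$ are exactly $r^+$ and $r^-$.

*Step 2: Stability of the two minimizers.* By continuity and compactness, we can choose disjoint closed neighborhoods $V^\pm$ of $r^\pm$ in $[\beta,1]^2$, an interval $I=[s_*-\iota,s_*+\iota]\subset(1,\infty)$ with $\iota>0$, and $D_0>0$ such that:

- $M>M(r^-)$ on $V^+$, and $M<M(r^+)$ on $V^-$;
- $D_s(r)-D_s(r')\ge D_0$ for all $r\in V^+$, $r'\in V^-$ and $s\in I$;
- for $s\in I$, all minimizers of $L_s$ lie in the interior of $V^+\cup V^-$ relative to the square.

We have $L_s=L_{s_*}+2G(s-s_*)M$. By the first property, $L_s$ has no minimizer in $V^+$ at the right endpoint of $I$, and none in $V^-$ at the left endpoint.

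Call $r$ a $\mu$-minimizer if $L_s(r)\le\min L_s+\mu$. By compactness, there is $\mu>0$ such that, for all $s\in I$, the $\mu$-minimizers lie in $V^+\cup V^-$. They lie in $V^-$ at the right endpoint and in $V^+$ at the left endpoint.

*Step 3: The population.* Let $\eta\in(0,1/4)$ be small. Below, the constants in $O(\eta)$ depend only on the quantities already fixed. Set $b=\eta\alpha c_*$ and $\bar A=\max\{2\zeta,s_*+\iota\}$, and give all zones the weight $\eta$. The law $F$ has two parts.

- With probability $\eta$ a zone is *busy*. Its rate is $\alpha$ in slots $0$ and $1$, and $\eta$ in any later slot. Its value $s(0)=A(0)+1-A_0$ is uniform on $I$.
- Otherwise the zone is *quiet*. Its rate is always $\eta$, and $A(0)$ is uniform on $[0,2\zeta]$.

For $T=2$, each zone's rate is constant. Whatever prices it posts, a quiet zone has $x(t)=A(0)+t+O(\eta)$. For a busy zone with $s(0)=s$, put $r=(1-q(0),1-q(1))$. Then
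$$x(1)=A_0+sr_0,\qquad x(t)=A_0+t-2+(sr_0+1)r_1+O(\eta)\quad(t\ge2),\tag{17}$$
and its payments after slot $1$ are $O(\eta^2)$.

Write $J_s$ for this zone's objective (3). For $m\in K$ with $m=g+O(\eta)$, expanding (3) gives
$$\eta^{-1}J_s(p;m)=L_s(r)+C(s,m,\eta)+O(\eta),$$
uniformly in $p$ and $s\in I$, where $C$ does not depend on $p$. For small $\eta$, every minimizer of $J_s(\cdot;m)$ therefore yields a $\mu$-minimizer of $L_s$. The two sets
$$I^\pm=\{s\in I:J_s(\cdot;m)\text{ has a minimizer with }r\in V^\pm\}$$
are closed. By Step 2 they are nonempty and cover $I$. Since $I$ is connected, they meet. Thus, for every such $m$, some $s^\circ\in I$ has two optimal price sequences $p^+$ and $p^-$, with $r\in V^+$ and $r\in V^-$ respectively.

*Step 4: Some zone loses at first order.* Fix any deterministic scheme. Let $\mathcal G$ record which zones are busy and their types. Let $\mathcal E\in\mathcal G$ be the event that at most $2\eta N$ zones are busy, and that every point of $I$ is within $N^{-3/4}$ of $s_i(0)$ for some busy zone $i$.

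Split $I$ into $O(N^{3/4})$ equal intervals of length at most $N^{-3/4}$. Each contains no busy zone with probability $e^{-\Omega(N^{1/4})}$. A union bound and the law of large numbers give $\Pr(\mathcal E)\to1$.

Put $m=E[\bar x\mid\mathcal G]$ and $Z=\bar x-m$. On $\mathcal E$ we have $m=g+O(\eta)$ for every scheme. Fix a realization of $\mathcal G$ in $\mathcal E$. Take $s^\circ$ and $p^\pm$ from Step 3, and a busy zone $i$ with $|s_i(0)-s^\circ|\le N^{-3/4}$. Since $J_s$ is uniformly Lipschitz in $s$, both $p^+$ and $p^-$ minimize $J_i(\cdot;m)$ up to $O(N^{-3/4})$. Let $x^\pm$ be the age paths that they would produce in zone $i$.

For any prices $p$ with age path $x$, the difference $J_i(p;\bar x)-J_i(p;m)$ equals $2\eta(1-\eta)\langle x,Z\rangle$ plus a term independent of $p$. So Lemma 5.1(c) gives
$$\varepsilon_N\ge2\eta(1-\eta)\max\{\langle x_i-x^+,Z\rangle,\ \langle x_i-x^-,Z\rangle\}-O(N^{-3/4}).$$
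Given $\mathcal G$, the paths $x_i$ and $x^\pm$ are fixed and $Z$ has mean zero. Using $2\max\{y,y'\}=y+y'+|y-y'|$, we obtain
$$E[\varepsilon_N\mid\mathcal G]\ge\frac{\eta(1-\eta)}N\,E\big[|S|\,\big|\,\mathcal G\big]-O(N^{-3/4}),\qquad S=N\langle x^+-x^-,Z\rangle.\tag{18}$$

Given $\mathcal G$, $S$ is a sum of at least $N/2$ independent, centered and uniformly bounded terms, one for each quiet zone. The term of zone $j$ is
$$(A_j(0)-\zeta)\langle x^+-x^-,\mathbf 1\rangle+O(\eta).$$
By (17) and Step 2, $\langle x^+-x^-,\mathbf 1\rangle\ge D_0-O(\eta)$. We now fix $\eta$ small enough for Step 3, and so that each term has standard deviation at least $D_0\zeta/2$.

Conditionally on $\mathcal G$, we then have $E[S^2]=\Omega(N)$ and $E[S^4]=O(N^2)$. Hölder's inequality yields
$$E|S|\ge\frac{(E[S^2])^{3/2}}{(E[S^4])^{1/2}}=\Omega(\sqrt N).$$
None of these constants depends on the scheme or on the realization in $\mathcal E$. Substituting into (18) and taking expectations proves (iv). ∎

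**Remark 5.2.** The loss in (iv) comes from the lack of communication. With a common weight $w$ and $a=w+(1-w)/N$, the game has the exact potential, in the sense of [19],
$$\sum_i\big(P_i+a^2\|x_i\|^2\big)+\frac{2a(1-w)}N\sum_{i<j}\langle x_i,x_j\rangle.$$
Zones that share their types can minimize this function and reach Nash gap zero.

### 5.5 Extension to Deterministic Populations

In [2] the types need not be random. Their empirical law $F_N$ is only assumed to converge. The nonlinear game can be treated under this hypothesis too.

**Proposition 5.2.** *Let $\theta_1,\theta_2,\dots\in\Theta$ be deterministic, with $F_N\to F$ weakly.*

*(a) If $\bar\alpha\le1/2$, the mean field pricing for $F$ has $\varepsilon_N\to0$. If also $\underline w>0$ and the zones know $F_N$, the mean field pricing for $F_N$ has $\varepsilon_N\le R^2/(\underline wN)^2$.*

*(b) For any $\bar\alpha\le1$ and $\epsilon>0$, some communication-free scheme, independent of the sequence of types, has $\limsup_N\varepsilon_N\le\epsilon$ almost surely.*

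**Proof:** For (a), continuity of $\theta\mapsto x_\theta[\phi]$ gives $\bar x\to\phi$. If the pricing is computed for $F_N$, then $\bar x$ equals its mean field term exactly. Both claims follow from Lemma 5.1(b).

For (b), take a mean field pricing $\tau$. Partition $\Theta$ into finitely many small cells with $F$-null boundaries. A zone in a cell of positive $F$-measure draws $(\theta',p)$ from $\tau$ conditioned on that cell, and posts $p$. Every other zone posts a minimizer of $J_i(\cdot;\phi)$.

Put $\epsilon'=\epsilon/(1+R)$. For small enough cells, uniform continuity gives $\xi_i(\phi)\le\epsilon'$. It also shows that the age paths of $\theta_i$ and $\theta'$ under $p$ are within $\epsilon'$ of each other. The fraction of zones in each cell converges to its $F$-measure. By the strong law of large numbers, $\limsup_N\|\bar x-\phi\|\le\epsilon'$ almost surely. Lemma 5.1(a) completes the proof. ∎

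## 6 Conclusion

We have given exact single-zone prices and multi-zone equilibrium guarantees for the nonlinear AoI pricing model. For i.i.d. zone types and time-varying arrival rates bounded by $\bar\alpha$, the worst-case order of the best communication-free Nash gap is $1/N$ for $\bar\alpha\le1/2$ and $1/\sqrt N$ for $\bar\alpha>1/2$.

Three questions remain open. For constant rates, we have not determined the order when $\bar\alpha\in(1/2,3/4]$. For one zone with a rate above $1/2$, our convex program requires a constant rate and $A_0\le1/3$. Finally, for $\bar\alpha>1/2$ we obtain the mean field pricing from a fixed-point theorem and give no algorithm for it.
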